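\documentclass[a4paper,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A general comparison theorem for correlated Gaussian samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Bounding nonlinear averages in arbitrary norms, up to constants}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ be jointly Gaussian standard normal variables with covariance matrix $\Sigma$, and let $g_1,\dots,g_n$ be measurable, vector-valued functions subject only to an integrability condition. We show that the centered average of the $g_i(X_i)$ is dominated in convex order by a constant multiple of a symmetrized average of $\lfloor n/\|\Sigma\|\rfloor$ \emph{independent} observations. These observations have variance $1+\delta$, where $\delta\in(0,1]$ can be chosen freely, and the constant depends only on $\delta$. For every $\Sigma$, the size of the independent sample is optimal up to a factor depending on $\delta$. For expected norms and a single function $g_i=g$, no increase of the variance is needed.

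Bounds for sums of independent random vectors thus carry over to Gaussian samples with arbitrary correlations. We deduce a Vapnik--Chervonenkis inequality that needs neither mixing nor stationarity. We also prove that the Breuer--Major theorem holds uniformly over every countable Donsker class of Hermite rank at least $q$, provided that the covariance sequence lies in $\ell^q$ and, if $q\geq3$, the spectral measure is not purely singular.
\end{abstract}

\section{Introduction}

We begin with the statements of our two theorems, whose proofs occupy Section~\ref{sec:proof}. Afterwards we explain how they continue the use that Voigtlaender \cite{Voigtlaender} makes of Price's theorem, namely to bound a Gaussian expectation by reducing it to the independent case. Section~\ref{sec:comparison} relates the theorems to earlier work, and Section~\ref{sec:examples} applies them to empirical processes.

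\subsection{The comparison theorem}

Write $\underline n:=\{1,\dots,n\}$. We use $|\cdot|$ for the Euclidean norm, $\|\Sigma\|$ for the operator norm of a matrix, and $\preceq$ for the positive semidefinite order. Let $X_1,\dots,X_n\in\R^m$ be jointly Gaussian with $X_i\sim N(0,I_m)$ for each $i$. Their joint covariance matrix $\Sigma$ may be singular. Fix a probability vector $p=(p_1,\dots,p_n)$. We call $d\in\N$ an \emph{admissible sample size} if
\begin{equation}\label{eq:admissible}
  \Var\Big(\sum_{i=1}^n p_i\langle a_i,X_i\rangle\Big)\leq\frac1d\sum_{i=1}^n p_i\,|a_i|^2
  \qquad\text{for all }a_1,\dots,a_n\in\R^m .
\end{equation}
The value $d=1$ is always admissible. For $p_i=1/n$, the condition reads $d\leq n/\|\Sigma\|$.

Let $V$ be a finite-dimensional real normed space; none of our constants will depend on $V$. For integrable random vectors $T,T'\in V$, the \emph{convex order} $T\cx T'$ means that $\E\psi(T)\leq\E\psi(T')$ for every convex $\psi:V\to\R$. Given measurable functions $g_i:\R^m\to V$, the object of interest is
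\begin{equation}\label{eq:Delta}
  \Delta:=\sum_{i=1}^n p_i\,\big(g_i(X_i)-\E g_i(X_i)\big).
\end{equation}
We compare it with a sum built from mutually independent variables $U_j,G_j,\eps_j$ ($j\in\N$), where $U_j\in\underline n$ has distribution $p$, where $G_j\sim N(0,I_m)$, and where $\eps_j$ is a uniform random sign.

\begin{thm}[Comparison with an independent sample]\label{thm:main}
Let $d$ be admissible and $0<\delta\leq1/m$. Assume that $\E\|g_i(\sqrt{1+\delta}\,G_1)\|<\infty$ for all $i\in\underline n$. Then
\begin{equation}\label{eq:main}
  \Delta\;\cx\;\frac{C_{m,\delta}}{d}\sum_{j=1}^d\eps_j\,g_{U_j}\big(\sqrt{1+\delta}\,G_j\big),
  \qquad C_{m,\delta}:=5\cdot10^5\,m^6\,\delta^{-2}.
\end{equation}
\end{thm}

\begin{rem}
Take $g_i(x)=\langle a_i,x\rangle$ and $\psi(t)=t^2$. Then \eqref{eq:main} implies \eqref{eq:admissible}, with an extra factor $2C_{m,\delta}^2$. Hence, for each individual $\Sigma$ and $p$, the hypothesis is necessary up to this factor. We have not tried to optimize the constant, and we do not know whether \eqref{eq:main} holds for $\delta=0$ with a constant depending only on $m$.
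\end{rem}

Our second theorem removes $\delta$ in the usual setting of empirical process theory, where the same function is applied to every observation. Let $m=1$ and $\gamma:=N(0,1)$, and let $h_0,h_1,\dots$ be the Hermite polynomials, normalized in $L^2(\gamma)$. A square-integrable function $g:\R\to V$ has \emph{Hermite rank at least} $q$ if $\int g\,h_k\,d\gamma=0$ for $0\leq k<q$. Put
\[
  R_k(g):=\E\Big\|\sum_{j=1}^k\eps_j\,g(G_j)\Big\|,
  \qquad
  \sigma(g):=\sup_{\ell\in V^*,\ \|\ell\|\leq1}\|\ell\circ g\|_{L^2(\gamma)} .
\]
Let $q\in\N$. A stationary Gaussian sequence $(X_i)_{i\in\Z}$ with $X_i\sim\gamma$ and $r(k):=\E[X_0X_k]$ satisfies \emph{condition} $(\mathrm S_q)$ if $r\in\ell^q(\Z)$ and its spectral measure has a nonzero absolutely continuous part. For $q\leq2$, the second requirement follows from the first.

\begin{thm}[One nonlinearity, unchanged variance]\label{thm:single}
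Let $m=1$, and let $g:\R\to V$ be $\gamma$-integrable.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $d$ is admissible and $g_i=g$ for all $i$, then $\E\|\Delta\|\leq C\,R_d(g)/d$ with an absolute constant $C$.
\item If $(X_i)_{i\in\Z}$ satisfies $(\mathrm S_q)$ and $g$ is square-integrable with Hermite rank at least $q$, then
\[
  \E\Big\|\sum_{i=1}^n g(X_i)\Big\|\leq C\,\big(R_n(g)+\sqrt n\,\sigma(g)\big)
  \qquad\text{for all }n\in\N,
\]
where $C$ depends only on $r$ and $q$.
\end{enumerate}
\end{thm}

\subsection{Relevance of the comparison theorem}

Price's theorem \cite{Price}, in the distributional form of \cite{Voigtlaender}, expresses the derivatives of a Gaussian expectation with respect to the covariance matrix. The example in \cite{Voigtlaender} is the clipping function $f_\tau(x)=\max\{-\tau,\min\{x,\tau\}\}$. It is shown there that the correlation of two clipped standard normal variables is at most that of the inputs, if the latter is nonnegative. This estimate enters the analysis of $\ell^1$-minimization in \cite{GKM}.

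An estimate for pairs suffices to bound $\E|\sum_i f_\tau(X_i)v_i|^2$, because the square of a Euclidean norm can be expanded. It does not suffice for an operator norm or for a supremum over a class of functions. Applying Price's formula to $\psi(\Delta)$ directly produces terms $\psi''[g_i',g_l']$, which in general are distributions without a sign.

Theorem~\ref{thm:main} gives the reduction to the independent case for all $g_i$ and all convex $\psi$ at once. The only property of $\Sigma$ that has to be checked is the variance bound \eqref{eq:admissible} for \emph{linear} functions. The right-hand side of \eqref{eq:main} is a sum of independent symmetric random vectors, to which contraction, combinatorial entropy bounds and matrix concentration inequalities apply. Since $\psi$ is arbitrary, the resulting bounds on moments and exponential moments all pass to $\Delta$.

\section{Comparison with earlier results}\label{sec:comparison}

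For particular nonlinearities, correlated and independent Gaussian vectors can be compared without any loss. Examples are \v{S}id\'ak's inequality \cite{Sidak} and the Gaussian product inequality of Ouimet and Greaves \cite{OG}. Such exact comparisons fail for some simple functions, as van Handel's example in \cite{MZ} shows.

For general nonlinearities, the closest predecessors of Theorem~\ref{thm:main} are Gebelein's inequality \cite{Gebelein}, the decoupling inequality of Klein, Landau and Shucker \cite{KLS}, and the Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite{CDP}. The last of these gives
\[
  \E\prod_i|f_i(X_i)|\leq\prod_i\|f_i\|_{L^s(\gamma)}\qquad\text{with }s=\|\Sigma\| .
\]
For stationary sequences, Breuer and Major \cite{BM} proved the central limit theorem for one function of Hermite rank $q$ under the assumption $r\in\ell^q$. Uniform versions are due to Arcones \cite{Arcones} and to Cs\"org\H{o} and Mielniczuk \cite{CM}.

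These results leave the following gaps.
\begin{itemize}
\item The inequalities in \cite{Gebelein,KLS,CDP} handle quadratic forms $\psi$ and exponentials of linear forms. In these cases they have better constants than ours and need no $\delta$. Through chaining they also control suprema over classes satisfying suitable entropy conditions. They do not provide a symmetrization inequality, on which the bounds for VC classes and Rademacher complexities rest.

\item The uniform limit theorems in \cite{Arcones,CM} concern classes satisfying a bracketing condition, and distribution functions, respectively. To our knowledge, it was not known whether the Donsker property for independent samples is sufficient, even when $r\in\ell^1$.

\item Blocking arguments \cite{Yu} reduce dependent samples to independent ones under mixing assumptions. Neither \eqref{eq:admissible} nor $r\in\ell^1$ implies strong mixing. For instance, a sequence with a smooth spectral density that vanishes on an interval is determined by its past.
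\end{itemize}

We close this section with three special cases of Theorem~\ref{thm:main}. The first extends the use of the clipping estimate of \cite{Voigtlaender} to every norm, at the price of a constant. For bounded $\|\Sigma\|$, uniform $p$ and expected norms, it can also be obtained by combining \cite{CDP} with the theorem of Bednorz and Lata{\l}a \cite{BL}. Our proof does not use that theorem.

\begin{cor}\label{cor:special}
There is an absolute constant $C$ for which the following hold. In \textup{(a)} and \textup{(b)}, let $m=1$ and let $d$ be admissible.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $g_i(x)=b_i(x)\,v_i$ with $v_i\in V$ and measurable $b_i:\R\to[-1,1]$, then
$\Delta\cx\frac Cd\sum_{j=1}^d\eps_jv_{U_j}$.
\item If the $g_i$ are $\gamma$-integrable and depend only on the clipped input, that is, $g_i=g_i\circ f_\tau$ for some $\tau\geq1$, then
$\Delta\cx\frac{C\tau^4}d\sum_{j=1}^d\eps_jg_{U_j}(G_j)$.
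\item Let $Y\sim N(0,\Gamma)$ with all $\Gamma_{ii}>0$. Put $p_i=\Gamma_{ii}/\tr\Gamma$ and $d=\lfloor\tr\Gamma/\|\Gamma\|\rfloor$. Then
$(Y_i^2-\Gamma_{ii})_{i\in\underline n}\cx C\,\|\Gamma\|\sum_{j=1}^d\eps_jG_j^2\,e_{U_j}$,
where $(e_i)$ is the standard basis of $\R^n$.
\end{enumerate}
\end{cor}

\begin{proof}
We use the elementary rules of Lemma~\ref{lem:rules} below. For (a), take $\delta=1$, condition on the $U_j$ and $G_j$, and use $b\,\eps_j\cx\eps_j$ for $|b|\leq1$, one summand at a time.

For (b), take $\delta=\tau^{-2}$ and $s=\sqrt{1+\delta}$. On $[-\tau,\tau]$, the density of $sG_1$ is at most $\sqrt e$ times that of $G_1$. The function
\[
  x\,e^{x^2/2}\,\PP(G_1>x)=(2\pi)^{-1/2}\int_0^\infty e^{-u-u^2/(2x^2)}\,du
\]
is increasing for $x>0$, so $\PP(sG_1>\tau)\leq\sqrt{2e}\,\PP(G_1>\tau)$. Thus the law of $f_\tau(sG_1)$ is at most three times the law of $f_\tau(G_1)$, and rule (R5) applies.

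For (c), the given $d$ is admissible for $X_i=Y_i/\sqrt{\Gamma_{ii}}$. Take $\delta=1$ and $g_i(x)=x^2e_i$, and use $\tr\Gamma\leq2d\,\|\Gamma\|$.
\end{proof}

\section{Two applications to empirical processes}\label{sec:examples}

The first application holds for every covariance matrix. Note that the sets in it may depend on the index $i$.

\begin{cor}\label{cor:VC}
Let $d$ be admissible, and let $\mathcal A$ be a countable family of Borel subsets of $\underline n\times\R^m$ with VC dimension at most $v$, where $v\geq1$. Set
\[
  D:=\sup_{A\in\mathcal A}\Big|\sum_{i=1}^np_i\,\big(\one_A(i,X_i)-\PP((i,X_i)\in A)\big)\Big| .
\]
Then $\PP\big(D>Cm^8(\sqrt v+t)/\sqrt d\,\big)\leq e^{-t^2/2}$ for all $t\geq0$, with an absolute constant $C$.
\end{cor}

\begin{proof}
We may assume that $\mathcal A$ is finite. Take $\delta=1/m$, and put
\[
  T:=\max_{A\in\mathcal A}\Big|\sum_{j=1}^d\eps_j\one_A\big(U_j,\sqrt{1+\delta}\,G_j\big)\Big| .
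\]
For independent samples one has $\E T\leq C_0\sqrt{vd}$, and the bounded differences inequality gives $\E e^{sT}\leq\exp(s\,\E T+s^2d/2)$ for $s\geq0$; see \cite[Chapters 6 and 13]{BLM}. Apply Theorem~\ref{thm:main} with $V=\R^{\mathcal A}$ and $g_i(x)=(\one_A(i,x))_{A\in\mathcal A}$. It yields $\E\exp(s\,dD/C_{m,\delta})\leq\E e^{sT}$. Markov's inequality with $s=t/\sqrt d$ finishes the proof.
\end{proof}

A countable class $\mathcal F\subset L^2(\gamma)$ is \emph{$\gamma$-Donsker} if the empirical process of the independent sample $(G_j)$ converges in law in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.

\begin{cor}[Uniform Breuer--Major theorem]\label{cor:BM}
Let $(X_i)_{i\in\Z}$ satisfy $(\mathrm S_q)$. Let $\mathcal F$ be a countable $\gamma$-Donsker class of functions of Hermite rank at least $q$. Then
\[
  \nu_n(f):=\frac1{\sqrt n}\sum_{i=1}^nf(X_i),\qquad f\in\mathcal F,
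\]
converges in law in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance function
$(f,f')\mapsto\sum_{k\in\Z}\E[f(X_0)f'(X_k)]$.
In particular, if $r\in\ell^1$, this holds for every countable $\gamma$-Donsker class of centered functions.
\end{cor}

\begin{proof}
The finite-dimensional distributions converge by \cite{BM} and the Cram\'er--Wold device. Let
\[
  \mathcal F_s:=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_{L^2(\gamma)}<s\}.
\]
By \cite[Corollary 2.3.12]{vdVW}, the Donsker property implies that $\mathcal F$ is totally bounded in $L^2(\gamma)$ and that
\[
  \omega_n(s):=\E\sup_{f\in\mathcal F_s}\Big|\frac1{\sqrt n}\sum_{j=1}^nf(G_j)\Big|
  \qquad\text{satisfies}\qquad
  \lim_{s\to0}\limsup_{n\to\infty}\omega_n(s)=0 .
\]
Let $g$ be a finite vector of members of $\mathcal F_s$, measured in the maximum norm. Then $\sigma(g)\leq s$, and $R_n(g)\leq2\sqrt n\,\omega_n(s)$ because $g$ is centered. Theorem~\ref{thm:single}(b) and monotone convergence give
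\[
  \E\sup_{f\in\mathcal F_s}|\nu_n(f)|\leq C\,\big(2\omega_n(s)+s\big).
\]
Hence $(\nu_n)$ is asymptotically equicontinuous, and \cite[Theorems 1.5.4 and 1.5.7]{vdVW} yield the claim.
\end{proof}

\section{The proof of Theorems~\ref{thm:main} and~\ref{thm:single}}\label{sec:proof}

The plan is to write $\Delta$ as a conditional expectation of a sum over a random, nearly uncorrelated subsample. Such a subsample splits into independent noise and a small correlated part. Adding a further Gaussian vector makes the correlated part independent, and a coupling lets the noise cancel this addition in each coordinate with a fixed probability.

\subsection{Rules for the convex order}

We collect some standard facts. All random vectors below are integrable, and the signs $\eps_j$ are independent of everything else.

\begin{lem}\label{lem:rules}\leavevmode
\begin{enumerate}[label=\textup{(R\arabic*)}]
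\item $\E[T\mid\mathcal G]\cx T$ for every $\sigma$-algebra $\mathcal G$. If $T\cx T'$ holds conditionally on $\mathcal G$, then it holds unconditionally.
\item Let $a,b>0$. If $T_1\cx aT$ and $T_2\cx bT$, then $T_1+T_2\cx(a+b)T$. If $\E T=0$ and $a\leq b$, then $aT\cx bT$.
\item For independent $\xi_j$, one has $\sum_j(\xi_j-\E\xi_j)\cx2\sum_j\eps_j\xi_j$.
\item Suppose that $\chi_j\in\{0,1\}$ are random variables with $\chi_j\xi_j=\chi_j\xi_j'$ and $\E[\chi_j\mid(\xi_l)_l]=1/L$ for all $j$, where $L\geq1$ is a constant. Then $\sum_j\eps_j\xi_j\cx L\sum_j\eps_j\xi_j'$.
\item The conclusion of \textup{(R4)} holds if $(\xi_j)$ and $(\xi_j')$ each consist of independent vectors and $\mathrm{law}(\xi_j)\leq L\cdot\mathrm{law}(\xi_j')$ for all $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Rules (R1) and (R2) follow from Jensen's inequality. For (R3), let $(\xi_j')$ be an independent copy of $(\xi_j)$. By (R1), the left-hand side is dominated by $\sum_j(\xi_j-\xi_j')$, which has the law of $\sum_j\eps_j(\xi_j-\xi_j')$. Now use (R2).

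For (R4), conditioning on $(\eps_j,\xi_j)_j$ gives
\[
  \frac1L\sum_j\eps_j\xi_j\cx\sum_j\eps_j\chi_j\xi_j=\sum_j\eps_j\chi_j\xi_j' .
\]
The last sum is the conditional expectation of $\sum_j\eps_j\xi_j'$ given $(\chi_j,\xi_j',\chi_j\eps_j)_j$.

For (R5), take independent $\chi_j$ with mean $1/L$. Set $\xi_j'=\xi_j$ if $\chi_j=1$. Otherwise, draw $\xi_j'$ from the normalization of the measure $\mathrm{law}(\xi_j')-L^{-1}\mathrm{law}(\xi_j)$.
\end{proof}

\subsection{An unbiased, nearly uncorrelated subsample}

The next lemma is a form of restricted invertibility. Its method, random selection followed by Grothendieck factorization, goes back to Bourgain and Tzafriri \cite{BT}; see also \cite{Tropp}. We need every index to be selected with exactly the right frequency, so we give the proof. Write $\Sigma_{i,l}:=\E[X_iX_l^T]\in\R^{m\times m}$ and $U:=(U_1,\dots,U_d)$.

\begin{lem}\label{lem:selection}
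Let $d$ be admissible, let $0<\eta\leq\frac12$, and put $c:=\eta^2/(12800\,m^4)$. One can construct a random set $S\subset\underline d$, jointly with $U$, such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\big\|(\Sigma_{U_j,U_k})_{j,k\in S}-I\big\|\leq\eta$ almost surely;
\item $\E\,\#\{j\in S:U_j=i\}=c\,d\,p_i$ for every $i\in\underline n$.
\end{enumerate}
The joint law of $(U,S)$ depends only on $\Sigma,p,d,\eta$.
\end{lem}

We use two classical results. The \emph{contraction principle} \cite[Section 4.5]{LT} gives
$\E\sup_{t\in\mathcal T}\sum_j\eps_j|t_j|\leq\E\sup_{t\in\mathcal T}\sum_j\eps_jt_j$
for bounded $\mathcal T\subset\R^N$. For a real $N\times N$ matrix $H$, let $\|H\|_{\infty\to1}:=\max_{x,y\in[-1,1]^N}x^THy$. \emph{Grothendieck's factorization theorem} \cite{Pisier}, whose constant is less than $2$, provides probability vectors $\mu,\mu'$ with
\[
  |x^THy|\leq2\,\|H\|_{\infty\to1}\Big(\sum_l\mu_lx_l^2\Big)^{1/2}\Big(\sum_l\mu_l'y_l^2\Big)^{1/2}
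  \qquad\text{for all }x,y\in\R^N.
\]
Therefore $\lambda:=\|H\|_{\infty\to1}(\mu+\mu')$ satisfies
\begin{equation}\label{eq:Grothendieck}
  |x^THx|\leq\sum_l\lambda_lx_l^2\quad\text{for all }x\in\R^N,
  \qquad\sum_l\lambda_l=2\,\|H\|_{\infty\to1}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:selection}]
\emph{Step 1: Reduction to weights.} Let $\mathcal K\subset[0,\infty)^n$ consist of the vectors $(\E\,\#\{j\in S:U_j=i\})_{i\in\underline n}$ arising from random sets $S$ that satisfy (i). The pair $(U,S)$ takes finitely many values, so $\mathcal K$ is compact and convex. Deleting elements of $S$ preserves (i). Deleting them at random, with probabilities depending on $U_j$, shows that $\mathcal K$ contains every nonnegative vector lying below one of its members.

If $cdp\notin\mathcal K$, we can thus strictly separate $cdp$ from $\mathcal K-[0,\infty)^n$, and the separating vector is nonnegative. It therefore suffices to find, for each $w\in[0,\infty)^n$, a set $S$ that satisfies (i) and
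\begin{equation}\label{eq:weights}
  \E\sum_{j\in S}w_{U_j}\geq c\,d\,\langle w,p\rangle .
\end{equation}

\emph{Step 2: Thinning.} Choose unit vectors $v_i^\alpha$ ($i\in\underline n$, $\alpha\in\underline m$) in a Euclidean space whose Gram matrix is $\Sigma$. Condition \eqref{eq:admissible} says that the map $a\mapsto\sum_{i,\alpha}\sqrt{p_i}\,a_i^\alpha v_i^\alpha$ has norm at most $d^{-1/2}$. Passing to the adjoint gives
$\sum_{i,\alpha}p_i\langle v_i^\alpha,z\rangle^2\leq|z|^2/d$ for all $z$.

Let $\kappa:=2c=(\eta/(80m^2))^2$. Take independent $b_1,\dots,b_d\in\{0,1\}$ with mean $\kappa$, independent of $U$, and put
\[
  \omega_j:=b_jw_{U_j},\qquad
  u_j^\alpha:=\sqrt{\omega_j}\,v_{U_j}^\alpha,\qquad
  W:=\E\sum_{j=1}^d\omega_j=\kappa\,d\,\langle w,p\rangle .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mean}
  \sum_{j=1}^d\E|\langle u_j^\alpha,z\rangle|
  =\kappa d\sum_{i=1}^np_i\sqrt{w_i}\,|\langle v_i^\alpha,z\rangle|
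  \leq\sqrt{\kappa W}\,|z| .
\end{equation}
For $J\subset\underline d$, let $B_J^\alpha:=\sum_{j\in J}\eps_ju_j^\alpha$, and note that $\E|B_J^\alpha|\leq\sqrt W$. Symmetrization, the contraction principle and \eqref{eq:mean} show for every bounded deterministic set $\mathcal Z$ that
\begin{equation}\label{eq:sup}
  \E\sup_{z\in\mathcal Z}\sum_{j\in J}|\langle u_j^\alpha,z\rangle|
  \leq\sqrt{\kappa W}\,\sup_{z\in\mathcal Z}|z|+2\,\E\sup_{z\in\mathcal Z}\langle B_J^\alpha,z\rangle .
\end{equation}
If $\mathcal Z$ is the unit ball, the right-hand side is at most $3\sqrt W$.

Now consider the random set
$\mathcal Z:=\{\sum_{k\notin J}y_ku_k^\beta:|y_k|\leq1\}$.
The bound for the unit ball, applied to $\underline d\setminus J$, gives $\E\sup_{z\in\mathcal Z}|z|\leq3\sqrt W$. Since $\mathcal Z$ is independent of $(u_j^\alpha)_{j\in J}$, we may use \eqref{eq:sup} conditionally on $\mathcal Z$, and then \eqref{eq:mean} conditionally on $B_J^\alpha$. This yields
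\begin{equation}\label{eq:block}
\begin{split}
  \E\max_{|x_j|,|y_k|\leq1}\sum_{j\in J,\,k\notin J}x_jy_k\langle u_j^\alpha,u_k^\beta\rangle
  &\leq3\sqrt\kappa\,W+2\,\E\sum_{k\notin J}|\langle u_k^\beta,B_J^\alpha\rangle|\\
  &\leq5\sqrt\kappa\,W .
\end{split}
\end{equation}

\emph{Step 3: Factorization.} Let $H$ be the matrix with entries $H_{(j,\alpha),(k,\beta)}=\langle u_j^\alpha,u_k^\beta\rangle$ for $j\neq k$, and $0$ for $j=k$. It equals four times the average, over all $J\subset\underline d$, of its restrictions to $\{j\in J,\ k\notin J\}$. Summing \eqref{eq:block} over $\alpha$ and $\beta$ gives $\E\|H\|_{\infty\to1}\leq20m^2\sqrt\kappa\,W$. The numbers $\lambda_{j,\alpha}$ from \eqref{eq:Grothendieck} therefore satisfy
\[
  \E\sum_{j,\alpha}\lambda_{j,\alpha}\leq40m^2\sqrt\kappa\,W=\eta W/2 .
\]
Define
\[
  S:=\Big\{j\in\underline d:\ \omega_j>0\ \text{ and }\ \sum_\alpha\lambda_{j,\alpha}\leq\eta\,\omega_j\Big\}.
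\]
Given $x_j\in\R^m$ for $j\in S$, insert into \eqref{eq:Grothendieck} the vector with blocks $x_j/\sqrt{\omega_j}$ on $S$ and $0$ elsewhere. The result is
\[
  \Big|\sum_{j,k\in S,\ j\neq k}x_j^T\Sigma_{U_j,U_k}x_k\Big|\leq\eta\sum_{j\in S}|x_j|^2,
\]
which is (i). Finally, $\sum_{j\notin S}\omega_j\leq\eta^{-1}\sum_{j,\alpha}\lambda_{j,\alpha}$. Hence $\E\sum_{j\in S}w_{U_j}\geq W/2$, which is \eqref{eq:weights}.
\end{proof}

\subsection{Symmetrization}

Call jointly Gaussian vectors $Z_1,\dots,Z_N\sim N(0,I_m)$ \emph{$\eta$-uncorrelated} if $\|\Cov(Z)-I\|\leq\eta$, where $0<\eta\leq\frac12$. In this case, $\Gamma:=\Cov(Z)-(1-\eta)I$ satisfies
\[
  0\preceq\Gamma\preceq2\eta I\preceq I,
\]
and its diagonal blocks equal $\eta I_m$. We can thus realize $Z$ as
\begin{equation}\label{eq:split}
  Z=Y+\xi\qquad\text{with independent }Y\sim N(0,\Gamma)\text{ and }\xi\sim N(0,(1-\eta)I).
\end{equation}

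\begin{lem}\label{lem:symmetrization}
Let $c$ and $(U,S)$ be as in Lemma~\ref{lem:selection}, with $(U,S)$ independent of $X$, $(G_j)$ and $(\eps_j)$. If all $g_i(X_i)$ are integrable, then there are random vectors $\Delta_1,\Delta_2$ with
\[
  \Delta\cx\frac{\Delta_1+\Delta_2}{cd},\qquad
  \Delta_1\cx2\sum_{j\in S}\eps_jg_{U_j}(G_j),\qquad
  \Delta_2\cx2\sum_{j\in S}\eps_jg_{U_j}(X_{U_j}).
\]
\end{lem}

\begin{proof}
Let $\bar g_i:=\E g_i(X_i)$. By property (ii),
\[
  \E\Big[\sum_{j\in S}\big(g_{U_j}(X_{U_j})-\bar g_{U_j}\big)\,\Big|\,X\Big]=cd\,\Delta .
\]
In view of (R1), it remains to split the sum inside the expectation. Condition on $(U,S)$. By property (i), the vectors $Z_j:=X_{U_j}$, $j\in S$, are $\eta$-uncorrelated. With $Y$ as in \eqref{eq:split}, set
\[
  \Delta_1:=\sum_{j\in S}\big(\E[g_{U_j}(Z_j)\mid Y]-\bar g_{U_j}\big),\qquad
  \Delta_2:=\sum_{j\in S}\big(g_{U_j}(Z_j)-\E[g_{U_j}(Z_j)\mid Y]\big).
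\]
Given $Y$, the $Z_j$ are independent, so (R3) bounds $\Delta_2$.

For $\Delta_1$, let $\zeta\sim N(0,I-\Gamma)$ be independent of $Y$. Then $Y+\zeta$ has the law of $(G_j)_{j\in S}$. Each single $\zeta_j$ has the same law $N(0,(1-\eta)I_m)$ as $\xi_j$. Consequently,
\[
  \Delta_1=\E\Big[\sum_{j\in S}\big(g_{U_j}(Y_j+\zeta_j)-\bar g_{U_j}\big)\,\Big|\,Y\Big].
\]
Rules (R1) and (R3) give the bound for $\Delta_1$.
\end{proof}

\subsection{A coupling, and the proof of Theorem~\ref{thm:main}}

The bound for $\Delta_2$ still involves correlated variables. The next lemma replaces them. It is essential that the matching probability does not depend on the value of $Z$.

\begin{lem}\label{lem:coupling}
Let $0<\delta\leq1/m$ and $\eta:=\delta/(m+1)$, and let $Z_1,\dots,Z_N$ be $\eta$-uncorrelated. There are a Gaussian vector $Z'\sim N(0,(1+\delta)I)$, variables $\chi_j\in\{0,1\}$ and a constant $L\in[1,e]$ such that
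\[
  \chi_jZ_j=\chi_jZ_j'\qquad\text{and}\qquad\E[\chi_j\mid Z]=1/L\qquad\text{for all }j .
\]
\end{lem}

\begin{proof}
Use \eqref{eq:split}, and let $\zeta\sim N(0,2\eta I-\Gamma)$ be independent of $(Y,\xi)$. Then $Y+\zeta\sim N(0,2\eta I)$ and $\zeta_j\sim N(0,\eta I_m)$. Put $a:=1-\eta$ and $b:=a+m\eta$, and write $\phi_s$ for the density of $N(0,sI_m)$. The Cauchy--Schwarz inequality gives $|x|^2/b\leq|x+z|^2/a+|z|^2/(m\eta)$. Therefore
\begin{equation}\label{eq:density}
  \phi_b(x)\geq\varrho(z)\,\phi_a(x+z),
  \qquad\text{where}\quad
  \varrho(z):=(a/b)^{m/2}e^{-|z|^2/(2m\eta)}<1 .
\end{equation}

Given $(Y,\xi,\zeta)$, proceed independently for each $j$. With probability $\varrho(\zeta_j)$, put $\chi_j:=1$ and $\xi_j':=\xi_j-\zeta_j$. Otherwise, put $\chi_j:=0$ and draw $\xi_j'$ from
\[
  \frac{\phi_b-\varrho(\zeta_j)\,\phi_a(\cdot+\zeta_j)}{1-\varrho(\zeta_j)},
\]
which is a probability density by \eqref{eq:density}. Conditionally on $(Y,\zeta)$, the $\xi_j'$ are independent with density $\phi_b$. Hence $Z':=Y+\zeta+\xi'$ is Gaussian with covariance $(2\eta+b)I=(1+\delta)I$. If $\chi_j=1$, then $Z_j'=Y_j+\xi_j=Z_j$.

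Since $\zeta$ is independent of $Z$,
\[
  \E[\chi_j\mid Z]=\E\varrho(\zeta_j)=(a/b)^{m/2}(1+1/m)^{-m/2}.
\]
From $\eta\leq1/(m^2+m)$ we get $b/a=1+m\eta/(1-\eta)\leq1+1/m$. The matching probability is thus at least $(1+1/m)^{-m}\geq1/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:symmetrization} with $\eta=\delta/(m+1)\leq\frac12$, and put
\[
  T_J:=\sum_{j\in J}\eps_jg_{U_j}\big(\sqrt{1+\delta}\,G_j\big)\qquad\text{for }J\subset\underline d .
\]
Averaging over the signs outside $S$ gives $T_S\cx T_{\underline d}$.

The density of $G_j$ is at most $(1+\delta)^{m/2}\leq\sqrt e$ times that of $\sqrt{1+\delta}\,G_j$. Conditioning on $(U,S)$ and using (R5), we obtain $\Delta_1\cx2\sqrt e\,T_S$. Likewise, Lemma~\ref{lem:coupling} and (R4) give $\Delta_2\cx2e\,T_S$. As $2\sqrt e+2e<9$, rule (R2) shows that $\Delta\cx\frac9{cd}\,T_{\underline d}$. Finally,
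\[
  9/c=115200\,m^4(m+1)^2\,\delta^{-2}\leq C_{m,\delta}.\qedhere
\]
\end{proof}

\subsection{The proof of Theorem~\ref{thm:single}}

From now on, $m=1$. We need three classical facts about Hermite polynomials. First, jointly Gaussian standard normal variables $Y,Y'$ satisfy
\begin{equation}\label{eq:hermite}
  \E[h_k(Y)h_k(Y')]=\Cov(Y,Y')^k .
\end{equation}
This follows by induction from Price's theorem \cite[Corollary 2]{Voigtlaender}, since $h_k'=\sqrt k\,h_{k-1}$. Second, Cram\'er's inequality states that $|h_k(x)|\leq e^{x^2/4}$; see \cite{Indritz}. Third, for $0<\rho<1$, Mehler's formula gives the density of $N(\rho y,1-\rho^2)$ with respect to $\gamma$ as $\sum_{k\geq0}\rho^kh_k(x)h_k(y)$.

The following lemma takes the place of Lemma~\ref{lem:coupling}.

\begin{lem}\label{lem:poisson}
Let $0<\theta<1$, $q\in\N$ and $N\leq d$. Let $Z_1,\dots,Z_N$ be jointly Gaussian standard normal variables with $\Cov(Z)\succeq\theta I$, and put
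$K:=\frac1d\sum_{j\neq l}|\Cov(Z_j,Z_l)|^q$.
Then every $\gamma$-integrable $g:\R\to V$ satisfies
\[
  \E\Big\|\sum_{j=1}^N\eps_jg(Z_j)\Big\|\leq C_{\theta,q}\,(1+K)\,R_d(g),
\]
where $C_{\theta,q}$ depends only on $\theta$ and $q$.
\end{lem}

\begin{proof}
For a finite measure $\nu$ on $\R$ with $\int\|g\|\,d\nu<\infty$, let $\Pi(\nu):=\E\|\sum_k\eps_kg(x_k)\|$, where the $x_k$ are the points of a Poisson process with intensity $\nu$. By superposition and (R1), the functional $\Pi$ is monotone and subadditive. Moreover,
\begin{equation}\label{eq:Pi}
  e^{-\nu(\R)}\int\|g\|\,d\nu\leq\Pi(\nu)\leq\int\|g\|\,d\nu,
  \qquad\Pi(d\cdot\gamma)\leq2R_d(g).
\end{equation}
The lower bound comes from the event that there is exactly one point. For the last bound, divide the points into groups of size at most $d$; on average, at most two groups are needed.

Put $\rho:=\sqrt{1-\theta}$ and write $Z=\rho Y+\sqrt\theta\,\xi$, where $\xi\sim N(0,I)$ is independent of the Gaussian vector $Y$. The $Y_j$ are standard normal, and
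\[
  \sum_{j,l}|\Cov(Y_j,Y_l)|^q\leq K_1d,\qquad K_1:=\rho^{-2q}(1+K)\geq1 .
\]
Given $Y$, the $Z_j$ are independent with laws $\mu_j:=N(\rho Y_j,\theta)$. The conditional law of $\eps_jg(Z_j)$ is at most $e$ times that of the signed Poisson sum with intensity $\mu_j$. By (R5),
\begin{equation}\label{eq:poissonize}
  \E\Big\|\sum_j\eps_jg(Z_j)\Big\|\leq e\,\E\,\Pi(\nu),\qquad\text{where }\nu:=\sum_j\mu_j .
\end{equation}

We next bound the density of $\nu$ on $B:=\{x:x^2\leq2\log d\}$. Let $A_k:=\sum_jh_k(Y_j)$. By \eqref{eq:hermite}, we have $\E A_k^2\leq K_1d$ for $k\geq q$. For $1\leq k<q$, H\"older's inequality gives $\E A_k^2\leq K_1d^{2-k/q}$. Mehler's formula shows that $\nu|_B\leq Ld\cdot\gamma$, where
\[
  L:=1+\frac1d\sum_{k\geq1}\rho^k\,|A_k|\,\max_B|h_k| .
\]
For $k\geq q$, we use Cram\'er's inequality, which gives $\max_B|h_k|\leq\sqrt d$. For $k<q$, we use $\max_B|h_k|\leq C_k(1+\log d)^{k/2}$. Together,
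\[
  \E L\leq1+\sqrt{K_1}\,\Big(\sum_{1\leq k<q}C_k\,\frac{(1+\log d)^{k/2}}{d^{k/(2q)}}+\frac1{1-\rho}\Big)
  \leq C'_{\theta,q}\,(1+K).
\]

Outside $B$, we use $\E\nu=N\cdot\gamma$ and $\gamma(B^c)\leq1/d$. Both bounds in the first part of \eqref{eq:Pi} then apply and give
\[
  \E\,\Pi(\nu|_{B^c})\leq d\int_{B^c}\|g\|\,d\gamma\leq e\,\Pi(d\cdot\gamma|_{B^c})\leq e\,\Pi(d\cdot\gamma).
\]
Monotonicity and subadditivity yield $\E\,\Pi(\nu)\leq(\E L+1+e)\,\Pi(d\cdot\gamma)$. Combining this with \eqref{eq:Pi} and \eqref{eq:poissonize} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
(a) Apply Lemma~\ref{lem:symmetrization} with $\eta=\frac12$, so that $c$ is an absolute constant. Then $\E\|\Delta_1\|\leq2R_d(g)$. Given $(U,S)$, the vector $Z=(X_{U_j})_{j\in S}$ satisfies $\Cov(Z)\succeq\frac12I$ and $\sum_{j\neq l}\Cov(Z_j,Z_l)^2\leq d/4$. Lemma~\ref{lem:poisson} with $q=2$ bounds $\E\|\Delta_2\|$ by an absolute multiple of $R_d(g)$.

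(b) Suppose that a stationary sequence has a bounded spectral density. Its covariance matrices then have norm at most some $M\geq1$ that does not depend on $n$. For $p_i=1/n$, the number
\begin{equation}\label{eq:d}
  d:=\max\{1,\lfloor n/M\rfloor\}\in[n/(2M),\,n]
\end{equation}
is admissible. Since $R_d(g)\leq R_n(g)$, part (a) settles the case $q=1$.

Let $q\geq2$. Let $f$ be the Lebesgue density of the absolutely continuous part of the spectral measure, and put $\theta:=\frac12\int\min\{f,1\}\in(0,\frac12]$. Splitting off the density $\frac12\min\{f,1\}$, we can write
\[
  X_i=\sqrt{1-\theta}\,X_i'+\sqrt\theta\,X_i'' .
\]
Here $X'$ and $X''$ are independent stationary Gaussian sequences with standard normal entries, and $X''$ has a bounded spectral density. The covariance sequence of $X''$ lies in $\ell^2\subset\ell^q$. Hence the covariance sequence $r'$ of $X'$ lies in $\ell^q$ as well.

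Put $T:=\sum_{i=1}^ng(X_i)$ and $\widehat g_k:=\int g\,h_k\,d\gamma$, so that $\|\widehat g_k\|\leq\sigma(g)$. By Mehler's formula,
\[
  \E[T\mid X']=\sum_{k\geq q}(1-\theta)^{k/2}\,\widehat g_k\sum_{i=1}^nh_k(X_i').
\]
By \eqref{eq:hermite}, each inner sum has second moment at most $n\|r'\|_{\ell^q}^q$. Summing the geometric series gives
\begin{equation}\label{eq:smooth}
  \E\big\|\E[T\mid X']\big\|\leq C\sqrt n\,\sigma(g).
\end{equation}

For the remainder, condition on $X'$. Apply Lemma~\ref{lem:symmetrization} to $X''$, with $\eta=\frac12$, with $d$ as in \eqref{eq:d}, and with $g_i(x):=g(\sqrt{1-\theta}\,X_i'+\sqrt\theta\,x)$. The law of $(U,S)$ does not depend on $X'$. Writing $\widetilde Z_j:=\sqrt{1-\theta}\,X_{U_j}'+\sqrt\theta\,G_j$, we obtain
\[
  \E\big\|T-\E[T\mid X']\big\|
  \leq\frac{2n}{cd}\Big(\E\Big\|\sum_{j\in S}\eps_jg(\widetilde Z_j)\Big\|+\E\Big\|\sum_{j\in S}\eps_jg(X_{U_j})\Big\|\Big).
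\]
Given $(U,S)$, both $(\widetilde Z_j)_{j\in S}$ and $(X_{U_j})_{j\in S}$ are Gaussian with standard normal entries. Both covariance matrices dominate $\frac\theta2I$; for the second, this follows from property (i) for $X''$. Their off-diagonal entries are $(1-\theta)\,r'(U_j-U_l)$ and $r(U_j-U_l)$, respectively. Furthermore,
\[
  \frac1d\,\E\sum_{j,l\in\underline d,\ j\neq l}|r(U_j-U_l)|^q\leq\frac dn\,\|r\|_{\ell^q}^q\leq\|r\|_{\ell^q}^q,
\]
and the same holds for $r'$. Apply Lemma~\ref{lem:poisson} conditionally on $(U,S)$ and take expectations. Since $n/d\leq2M$, this gives
\[
  \E\big\|T-\E[T\mid X']\big\|\leq C\,R_d(g)\leq C\,R_n(g).
\]
Together with \eqref{eq:smooth}, this proves (b).
\end{proof}

\end{document}
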